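# A Nested Subspace Algorithm for Derivative-Free and Federated Convex Optimization with Decaying Hessian Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies how many function values or directional derivatives are needed to minimize a convex function whose Hessian eigenvalues decay. The same count bounds the number of scalars that each client must exchange in federated optimization. For a $\mu$-strongly convex objective, let $N=\sup_x \operatorname{tr}\big((\nabla^2 f(x)/\mu)^{1/2}\big)$. About $N$ queries were known to suffice for quadratic objectives. We propose **NestSub**, which attains $N^{1+o(1)}$ for every twice continuously differentiable objective. The Hessian eigenvectors may vary from point to point, and no Lipschitz condition on the Hessian is needed. The exponent is optimal. NestSub solves subproblems in nested random subspaces and corrects them with low-dimensional dual variables. It also gives a nearly dimension-free bound without strong convexity, and a bound that is polylogarithmic in the condition number.

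## I. Introduction

In derivative-free optimization, an algorithm learns one number per query. In federated learning (FL), clients pay for each number they transmit. A full gradient in $\mathbb R^d$ costs $d$ units in both settings. Accelerated methods therefore spend order $d\sqrt\kappa$ units to halve the error, where $\kappa$ is the condition number [1].

This bound treats all $d$ directions as sharply curved, whereas learning problems often have few large Hessian eigenvalues. Yue, Yang, Fang and Lin [2] measured this structure by

$$\mathrm{ED}_{1/2}=\sup_x\ \sum_{i=1}^d\sqrt{\lambda_i(\nabla^2f(x))}.$$

For strongly convex quadratics, they obtained the complexity $N=\mathrm{ED}_{1/2}/\sqrt\mu$, up to logarithms. For general convex objectives, their guarantee requires a Lipschitz Hessian and has an extra term equal to $d$ times a power of the inverse accuracy.

To our knowledge, it has remained open whether the quadratic rate holds for all convex objectives. The difficulty is that the sharply curved directions are unknown and can change with the iterate, so they cannot be learned once and reused.

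Our starting point is FedSub [3], which was designed to reduce client drift and memory in nonconvex FL. It iterates on the coordinates $B$ of a point $x+PB$ in a shared random subspace, and it corrects these steps with a projected dual variable $P^Ty$. We apply this construction recursively and answer the question up to a subpolynomial factor.

### A. Contributions

We develop a **Nest**ed **Sub**space method, called **NestSub**. Table I compares it with earlier methods. Our results are the following.

(i) For strongly convex objectives, NestSub halves the distance to the minimizer with $N^{1+o(1)}$ queries. The exponent of $N$ cannot be lowered.

(ii) For convex objectives with a minimizer of norm at most $D_0$, it reaches accuracy $\epsilon$ with $(\mathrm{ED}_{1/2}D_0/\sqrt\epsilon)^{1+1/m}$ queries for every fixed $m$, up to polylogarithmic factors. The dimension appears only in those factors.

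(iii) With one level, it needs $d+d_{\rm eff}^2$ queries per halving, up to polylogarithmic factors. Here $d_{\rm eff}=\sup_x\operatorname{tr}(I-\mu\nabla^2f(x)^{-1})$.

Each bound is also a bound on uplink and downlink communication in FL, under arbitrary data heterogeneity.

**Table I.** Queries per halving of the error, with logarithms omitted.

| Method | Strongly convex objective | Queries |
|---|---|---|
| Accelerated random search [1] | general | $d\sqrt\kappa$ |
| Cutting planes [4] | general | $d^2$ |
| Accelerated coordinate descent [5], [6] | $\nabla^2f\preceq H$, diagonal of $H$ known | $\sum_i\sqrt{H_{ii}/\mu}$ |
| Yue et al. [2] | quadratic | $N$ |
| NestSub (Corollary 1) | general | $N^{1+o(1)}$ |
| NestSub (Corollary 2) | general | $d+d_{\rm eff}^2$ |

### B. Related Work

Three lines of research bear on this problem.

*1) Derivative-Free and Coordinate Methods.* The first three bounds in Table I do not fully exploit spectral decay. Without such structure, a near-quadratic lower bound is known for convex optimization from exact function values [7]. The coordinate bound is always at least $N$, and it can be much larger when the eigenvectors are not aligned with the axes. Analyses based on the effective rank of the Hessian [8] weaken the dependence on $d$ but are not accelerated. The closest earlier result is [2].

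*2) Subspace Methods in Distributed Learning.* CORE [9] uses common random projections to turn spectral bounds into communication bounds. Its convex guarantees concern quadratics or Hessians dominated by one fixed matrix. FedSub [3] makes no spectral assumption, and its rate degrades with the ratio of the full dimension to the subspace dimension. We take from FedSub the form of the subspace problem and its low-dimensional dual correction.

*3) Sketching and Proximal Acceleration.* Recovering a full-space solution from the dual solution of a projected problem is due to Zhang et al. [10]; see also [11], [12]. For linear predictors, one round of our routine Lift has the same algebra as their iterative scheme. These analyses embed a fixed data matrix, and in that setting a bound like (iii) can be assembled from them. Gaussian widths were used to analyze sketches in [13], and multilevel sketching was used for linear systems in [14]. We connect the levels by the accelerated proximal point method [15], [16].

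The new ingredients are Lemmas 1 and 3. They show that a pointwise spectral bound suffices for dual recovery, and that it survives repeated restriction to random subspaces through adaptively chosen points.

**Notation.** Norms are Euclidean or spectral, and $\log$ has base two. The ball of radius $q$ about the origin is $\mathbb B(q)$. A standard Gaussian vector is denoted by $\xi$, and $\omega(\mathcal K)=\mathbb E\max_{\Delta\in\mathcal K}\langle\xi,\Delta\rangle$ is the Gaussian width. For a convex function $h$, a matrix $A\succeq0$ and $\nu>0$, we write

$$\operatorname{prox}_\nu(h,z)=\arg\min_u\Big\{h(u)+\frac\nu2\|u-z\|^2\Big\},\qquad \dim_\nu(A)=\sum_i\min\Big\{1,\frac{\lambda_i(A)}\nu\Big\}.$$

## II. Preliminary

### A. Problem Formulation

We minimize a convex function $f\in C^2(\mathbb R^d)$. A *query* returns an exact value $f(x)$ or an exact directional derivative $\langle\nabla f(x),v\rangle$. Our upper bounds hold with either type alone. Only queries are counted.

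In FL, $f=\frac1J\sum_{i=1}^Jf_i$, and client $i$ holds a differentiable loss $f_i$. All clients run a copy of the algorithm from a shared random seed. To answer a query, each client uploads one real number and the server broadcasts the average. The query count is thus the communication per client in each direction. The local losses need not be convex or similar to one another.

### B. Subspace Projection

We use dimensions $d=n_0\ge n_1\ge\dots\ge n_m$. A projection at level $j$ is a fresh matrix $P\in\mathbb R^{n_{j-1}\times n_j}$ with independent $\mathcal N(0,1/n_j)$ entries, so that $\mathbb E[PP^T]=I$. If $n_j=n_{j-1}$, we take $P=I$ instead.

The restriction $\psi(B)=h(x+PB)$ has gradient $P^T\nabla h(x+PB)$. This gradient costs $n_j$ directional derivatives rather than $n_{j-1}$.

## III. Algorithm

### A. Proposed Algorithm

Algorithm 1 uses curvature thresholds $1=\nu_1<\dots<\nu_m$ and two routines that call each other. Both routines at level $j$ approximate $\operatorname{prox}_{\nu_j}$. Lift lowers the dimension, and Solve raises the regularization. The dimensions $n_j$ and the loop lengths $\tau_j,\tau_j'$ are given in Appendix A.

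---

**Algorithm 1** (NestSub)

**Input:** $\bar x$, a bound $\delta=D_0$ on its distance to the minimizer, and $T$.

Repeat $T$ times, then output $\bar x$:

1. Define $h(u)=f(\bar x+\delta u)/(\mu\delta^2)-\frac12\|u\|^2$.
2. Set $\bar x\leftarrow\bar x+\delta\,\mathrm{Lift}_1(h,0)$ and $\delta\leftarrow\delta/2$.

**$\mathrm{Lift}_j(h,z)$.** Set $y=0$. Repeat $\tau_j$ rounds, then return $z-y/\nu_j$:

1. Draw a level-$j$ projection $P$.
2. Set $x=z-y/\nu_j$, $\Lambda=P^Ty$, and $\psi(B)=h(x+PB)$.
3. Compute $B=\mathrm{Solve}_j(\psi,\Lambda/\nu_j)$.
4. Update the dual variable by $y\leftarrow\nabla h(x+PB)$.

**$\mathrm{Solve}_j(\psi,w)$.** If $j=m$, minimize $\psi+\frac{\nu_m}2\|\cdot-w\|^2$ by the center-of-gravity method, as specified in the proof of Lemma 4. Otherwise set $\theta=\sqrt{\nu_j/\nu_{j+1}}$ and $u=v=w$. Repeat $\tau_j'$ times, then return $u$:

1. Set $c=(u+\theta v)/(1+\theta)$.
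2. Compute $u^+=\mathrm{Lift}_{j+1}\big(\psi,\ \theta^2w+(1-\theta^2)c\big)$.
3. Set $v\leftarrow u+(u^+-u)/\theta$, and then $u\leftarrow u^+$.

---

### B. Derivation of Algorithm 1

Let $x^*=\operatorname{prox}_\nu(h,z)$ and $y^*=\nabla h(x^*)$, so that $x^*=z-y^*/\nu$. Given a dual estimate $y$, put $x=z-y/\nu$. Then

$$y^*=\nabla h\big(x-(y^*-y)/\nu\big).$$

We insert $PP^T$ in front of the unknown correction and define $y^+$ by

$$y^+=\nabla h\big(x-PP^T(y^+-y)/\nu\big).$$

This equation is solved by a problem in the subspace:

$$B^+=\operatorname{prox}_\nu(\psi,P^Ty/\nu),\qquad x^+=x+PB^+,\qquad y^+=\nabla h(x^+).\tag{1}$$

Indeed, the optimality condition for $B^+$ is $\nu B^+=P^T(y-y^+)$. One round of Lift computes (1) approximately.

### C. Dual Variables to Remove the Dimension Ratio

The point $x^+$ is usually far from $x^*$, because it differs from $x$ only within a small subspace. Its gradient can nevertheless be accurate. Intuitively, the gradient changes little along flat directions, and the subspace has enough freedom to fit the few curved ones.

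The correction $\Lambda$ makes the projection error proportional to $y-y^*$. Lemma 2 shows that one round contracts this error by a constant factor, however small the ratio $n_j/n_{j-1}$ is.

### D. Nested Subspaces to Improve Efficiency

A subproblem with regularization $\nu$ needs a subspace of dimension about $\dim_\nu(\nabla^2h)$, which is at most $N/\sqrt\nu$. Acceleration visits that level about $\sqrt\nu$ times. Each level therefore costs about $N$ queries, apart from a factor caused by the spacing of the thresholds.

## IV. Analysis

The main theorem uses two assumptions.

**Assumption 1.** We have $\mu I\preceq\nabla^2f(x)\preceq\kappa\mu I$ for all $x$, with $\mu>0$. The minimizer $x^\star$ is within distance $D_0$ of the initial point.

**Assumption 2.** The thresholds satisfy $\nu_1=1$ and $\nu_{j+1}\ge2\nu_j$. We know numbers $k_j\ge1$ such that

$$\dim_{\nu_j}\big(\nabla^2f(x)/\mu-I\big)\le k_j\qquad\text{for all }x\text{ and all }j\le m.$$

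**Remark 1.** Assumption 2 constrains only the eigenvalues at each point. Pointwise bounds can be much smaller than bounds from one dominating matrix. For example, every Hessian of $\ln\sum_ie^{x_i}$ has trace at most one. For $d\ge2$, a matrix that dominates all of them has trace at least $d/4$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\zeta\in(0,1)$, and put $\ell=m\log\big(2dT(\kappa+\nu_m)/\zeta\big)$. With probability at least $1-\zeta$, Algorithm 1 returns $\bar x$ with $\|\bar x-x^\star\|\le2^{-T}D_0$. The number of queries is at most*

$$T\,\ell^{\mathcal O(m)}\Big(d+\sum_{j=1}^{m-1}k_j\sqrt{\nu_{j+1}}+k_m^2\sqrt{\nu_m}\Big).\tag{2}$$

*Proof.* See Appendices A and B. ∎

**Corollary 1.** *Let Assumption 1 hold, and let $N\ge2$ be a known upper bound on $\mathrm{ED}_{1/2}/\sqrt\mu$. For each integer $1\le m\le\log N$, the guarantee of Theorem 1 is attained with*

$$T\,N^{1+1/m}\log^{\mathcal O(m)}(2NT/\zeta)$$

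*queries.*

*Proof.* We have $d\le N$ and may take $\kappa=N^2$. Use $m+1$ levels with $\gamma=N^{1/m}\ge2$, $\nu_j=\gamma^{2(j-1)}$ and $k_j=N/\gamma^{j-1}$. Assumption 2 holds because $\min\{1,t\}\le\sqrt t$. Each term in the parentheses of (2) is at most $\gamma N$. ∎

**Corollary 2.** *Under Assumption 1, with $d_{\rm eff}$ known, the guarantee of Theorem 1 is attained with $T(d+d_{\rm eff}^2)\log^{\mathcal O(1)}(4d\kappa T/\zeta)$ queries.*

*Proof.* Take $m=1$ and $k_1=\max\{1,2d_{\rm eff}\}$, using $\min\{1,t\}\le2t/(1+t)$. ∎

**Theorem 2.** *Let $f\in C^2(\mathbb R^d)$ be convex with a minimizer in $\mathbb B(D_0)$. Let $N\ge2$ be a known upper bound on $\mathrm{ED}_{1/2}D_0/\sqrt\epsilon$. For each integer $1\le m\le\log N$, a point with $f(x)\le\min f+\epsilon$ can be found with probability at least $1-\zeta$ using*

$$N^{1+1/m}\log^{\mathcal O(m)}(2dN/\zeta)$$

*queries.*

**Proposition 1.** *In the settings of Corollary 1 and Theorem 2, every randomized algorithm with success probability at least $1/2$ needs $\Omega(N)$ queries on some instance.*

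*Proofs.* See Appendix C. ∎

These results have three consequences.

**(i)** For fixed $T$ and $\zeta$, the choice $m\approx\sqrt{\log N/\log\log N}$ in Corollary 1 gives $N\exp(\mathcal O(\sqrt{\log N\log\log N}))$ queries. By Proposition 1, the minimax complexity as a function of $N$ is $N^{1+o(1)}$.

**(ii)** Suppose that the $i$-th largest Hessian eigenvalue is everywhere at most $\mu(1+d^2/i^2)$. The first two rows of Table I give $d^2$, and the third can be of order $d^{3/2}$ even for a quadratic. Corollary 1 gives $d^{1+o(1)}$.

**(iii)** If $d_{\rm eff}\le\sqrt d$, each client exchanges the equivalent of polylogarithmically many full vectors per halving.

**Remark 2.** Proposition 1 concerns the worst case over all dimensions with a given $N$. We do not claim that (2) is optimal for every spectrum.

## V. Conclusions

The query complexity governed by $\mathrm{ED}_{1/2}$ extends from quadratics to all twice continuously differentiable convex objectives, up to a subpolynomial factor. The method combines nested random subspaces with projected dual corrections. The results are theoretical, and the constants are not optimized. It remains open whether the subpolynomial factor can be made polylogarithmic, and whether similar bounds hold for noisy queries or nonconvex objectives.

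## Appendix

### A. Parameters and Efficiency of Algorithm 1

Let $C_0$ be a sufficiently large absolute constant. The scales used in the analysis are

$$\Gamma=C_0(9d)^m(\kappa+\nu_m)T/\zeta,\qquad R_j=\Gamma^{10j+1},\qquad S_j=\Gamma^{10j-4},\qquad R=R_m.$$

Thus $S_j=\Gamma^5R_{j-1}$ and $R_j=\Gamma^5S_j$. Also define

$$q_j=R^{2\cdot8^{m-j}},\qquad Q=21\ln q_1,\qquad b_{j,l}=2^j(k_l+Q)-Q.$$

Then $q_{j-1}=q_j^8$, $b_{0,l}=k_l$, and $b_{j,l}=2b_{j-1,l}+Q$. The algorithm uses

$$n_j=\min\big\{n_{j-1},\ \lceil40000\cdot2^j(k_j+Q)\rceil\big\},$$

$$\tau_j=\lceil\log(2\Gamma S_j^2)\rceil,\qquad \tau_j'=\Big\lceil2\sqrt{\nu_{j+1}/\nu_j}\,\ln(4\Gamma^2R_j^2)\Big\rceil.$$

Choose $W=\mathcal O(\ln R)$ with a sufficiently large constant, so that $\tau_j\le W$ and $\tau_j'\le W\sqrt{\nu_{j+1}/\nu_j}$. The center-of-gravity method is stopped after at most $Wn_m$ steps. We have $W=\mathcal O(\ell^2)$, and $W\le\Gamma$ when $C_0$ is large.

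*Cost of a gradient.* Every function passed to a routine is a known multiple of $f$ composed with a known affine map, minus a known quadratic. Its gradient in dimension $n_j$ therefore costs $n_j$ directional derivatives.

Alternatively, forward differences with step $R^{-3}$ use $n_j+1$ values. If the Hessian has norm at most $\Gamma$, their error is at most $\sqrt d\,\Gamma R^{-3}\le R^{-2}$. The proof below allows this error in every gradient.

*Total cost.* One outer iteration calls $\mathrm{Lift}_j$ at most $W^{2j-2}\sqrt{\nu_j}$ times. Each call directly evaluates at most $W$ gradients of dimension $n_{j-1}$. There are at most $W^{2m-1}\sqrt{\nu_m}$ calls to $\mathrm{Solve}_m$, each using $\mathcal O(Wn_m^2)$ queries. Since $n_j\le2^{\mathcal O(m)}k_j\ln R$ for $j\ge1$, the bound (2) follows.

### B. Proof of Theorem 1

We use three standard facts.

- *Gaussian concentration.* If $F$ is $s$-Lipschitz, then $\Pr(F(\xi)>\mathbb EF(\xi)+st)\le e^{-t^2/2}$.
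- *Gordon's theorem* [17]. Let $\mathcal T$ be a closed subset of the unit sphere in $\mathbb R^n$, and let $G$ be an $r\times n$ standard Gaussian matrix. With probability at least $1-e^{-t^2/2}$, every $\Delta\in\mathcal T$ satisfies $\|G\Delta\|\ge\sqrt{r-1}-\omega(\mathcal T)-t$.
- *Grünbaum's theorem* [18]. A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

Call a convex function $h\in C^2(\mathbb R^{n_j})$ *$j$-admissible* if

$$\nabla^2h\preceq(9d)^j\kappa I,\qquad\|\nabla h(0)\|\le R_j,\qquad\operatorname{vol}\big(\mathcal E_j(h)\cap\mathbb B(q_j)\big)\le q_j^{-n_j},\tag{3}$$

where the exceptional set is

$$\mathcal E_j(h)=\{x:\ \dim_{\nu_l}(\nabla^2h(x))>b_{j,l}\text{ for some }l\le m\}.$$

The Hessian of an admissible function has norm at most $\Gamma$.

Consider a round of $\mathrm{Lift}_j(h,z)$. Write $\nu=\nu_j$, $n=n_{j-1}$, $r=n_j$ and $S=S_j$, and define $x^*,y^*,x^+,y^+$ as in Section III-B. Call the round *regular with radius $\rho$* if $h$ is $(j-1)$-admissible and

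$$\|z\|\le S,\qquad\|y-y^*\|\le\rho,\qquad1/S\le\rho\le2\Gamma S.$$

Monotonicity of $\nabla h$ gives $\langle\nabla h(z)-y^*,y^*\rangle\ge0$, so $\|y^*\|\le\|\nabla h(z)\|\le R_{j-1}+\Gamma S$. Consequently,

$$\|y^*\|\le2\Gamma S,\qquad\|x^*\|\le3\Gamma S,\qquad\|y\|\le4\Gamma S,\qquad\|x\|\le5\Gamma S.\tag{4}$$

The first two bounds do not use the condition on $y$.

In Lemmas 1–3, we fix a regular round and condition on everything that precedes the draw of $P$. Put

$$D(u)=h(x^*+u)-h(x^*)-\langle y^*,u\rangle.$$

Its convex conjugate $D^*$ is nonnegative and vanishes at zero. Set $s=\rho/4$ and $k=b_{j-1,j}+2$, and define the compact convex set

$$\mathcal K=\{\Delta:\ \|\Delta\|\le s,\ \nu D^*(\Delta)\le s^2\}.$$

If $r<n$, the choice of $n_j$ gives $40000k\le r<n\le\Gamma$.

**Lemma 1.** *If $r<n$, then $\omega(\mathcal K)\le2s\sqrt k$.*

*Proof.* Define

$$Z(a)=\min_u\Big\{\nu D(u)+\frac12\|a-\nu u\|^2\Big\}.$$

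Write $\langle a,\Delta\rangle=\nu\langle u,\Delta\rangle+\langle a-\nu u,\Delta\rangle$ and apply the Fenchel–Young inequality to both terms. This gives

$$\langle a,\Delta\rangle\le Z(a)+\tfrac32s^2\qquad\text{for all }\Delta\in\mathcal K.\tag{5}$$

The minimizer $u(a)$ solves $\nabla D(u)+\nu u=a$. Hence $a\mapsto u(a)$ is a $C^1$ diffeomorphism with $\|u(a)\|\le\|a\|$, and $\nabla Z(a)=a-\nu u(a)$. With $A=\nabla^2h(x^*+u(a))$, we obtain

$$\nabla^2Z(a)=A(A+\nu I)^{-1},\qquad\operatorname{tr}\nabla^2Z(a)\le\min\{n,\dim_\nu(A)\}.$$

Let $\sigma=s/\sqrt k$. Since $Z(0)=0$ and $\nabla^2Z$ is bounded and continuous, the heat equation gives

$$\mathbb EZ(\sigma\xi)=\frac12\int_0^{\sigma^2}\mathbb E\operatorname{tr}\nabla^2Z(\sqrt t\,\xi)\,dt.\tag{6}$$

Fix $t\in[\sigma^2/n,\sigma^2]$, so that $\sqrt t\ge1/(4\Gamma S)$. Put $X=x^*+u(\sqrt t\,\xi)$. Since $\det(A+\nu I)\le(2\Gamma)^n$, the density of $X$ is at most $(2\Gamma/\sqrt t)^n\le R^n$. By (4), $\mathbb E\|X\|\le3\Gamma S+\sigma\sqrt n\le R$. Markov's inequality and (3) now give

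$$\Pr\big(X\in\mathcal E_{j-1}(h)\big)\le\frac R{q_{j-1}}+\Big(\frac R{q_{j-1}}\Big)^n\le\frac2R\le\frac1n.$$

The integrand in (6) is therefore at most $b_{j-1,j}+1$ on this interval. On $[0,\sigma^2/n]$, it is at most $n$. Thus $\mathbb EZ(\sigma\xi)\le\sigma^2k/2=s^2/2$. Taking $a=\sigma\xi$ in (5) yields $\sigma\,\omega(\mathcal K)\le2s^2$. ∎

**Lemma 2.** *With probability at least $1-R^{-2}$, the exact solution (1) satisfies*

$$\|y^+-y^*\|\le s,\qquad\nu D(x^+-x^*)+\|P^T(y^+-y^*)\|^2\le s^2.$$

*Proof.* If $P=I$, then $x^+=x^*$. Assume $r<n$, and write $e=y-y^*$, $\Delta=y^+-y^*$ and $u=x^+-x^*$. The optimality condition for (1) gives

$$\nu u=-e+PP^T(e-\Delta).\tag{7}$$

Since $\Delta=\nabla D(u)$, we have $\langle\Delta,u\rangle=D(u)+D^*(\Delta)$. Taking the inner product of (7) with $\Delta$ gives

$$\nu D(u)+\nu D^*(\Delta)+\|P^T\Delta\|^2=\langle\Delta,(PP^T-I)e\rangle.\tag{8}$$

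Choose a unit vector $\hat e$ with $e=\|e\|\hat e$, and let $\Pi=I-\hat e\hat e^T$. Lemma 1 gives $\omega(\mathcal K)\le s\sqrt r/100$. We use the two Gaussian facts with $t=\sqrt r/100$ to obtain the following events.

(a) Every $v\in\mathcal K$ with $\|v\|=s$ satisfies $\|P^Tv\|\ge0.97s$.

(b) $0.98\le\|P^T\hat e\|\le1.01$.

(c) $\max_{v\in\mathcal K}\langle v,\Pi PP^T\hat e\rangle\le0.02\,s\,\|P^T\hat e\|$.

Gordon's theorem gives (a) and the lower bound in (b). Concentration gives the upper bound in (b).

For (c), note that $\Pi P$ is independent of $P^T\hat e$. Given $P^T\hat e$, the vector $\Pi PP^T\hat e$ has the law of $\|P^T\hat e\|\Pi\xi/\sqrt r$. The function $\max_{v\in\mathcal K}\langle v,\Pi\xi\rangle$ is $s$-Lipschitz, and its mean is at most $\omega(\mathcal K)$ by Jensen's inequality. Concentration then gives (c).

The total failure probability is at most $4\exp(-r/20000)\le R^{-2}$. On (b) and (c), since $\|e\|\le4s$,

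$$\max_{v\in\mathcal K}\langle v,(PP^T-I)e\rangle\le4s^2(0.04+0.0202)\le s^2/4.\tag{9}$$

Suppose that $\Delta\notin\mathcal K$. The function $\eta\mapsto\max\{\|\eta\Delta\|^2,\nu D^*(\eta\Delta)\}$ is finite, convex and lower semicontinuous on $[0,1]$, hence continuous. It equals $s^2$ at some $\eta\in(0,1)$. Put $v=\eta\Delta\in\mathcal K$. Convexity, (8) and (9) give

$$\nu D^*(v)+\|P^Tv\|^2\le\langle v,(PP^T-I)e\rangle\le s^2/4.$$

However, either $\nu D^*(v)=s^2$, or $\|v\|=s$ and (a) applies. Both cases contradict this inequality. Hence $\Delta\in\mathcal K$, which is the first claim. The second follows from (8) and (9). ∎

**Lemma 3.** *With probability at least $1-2R^{-2}$, we have $\|P\|\le3\sqrt d$, and $\psi(B)=h(x+PB)$ is $j$-admissible.*

*Proof.* If $\|P\|\le3\sqrt d$, the Hessian bound in (3) holds. By (4), we also have $\|\nabla\psi(0)\|\le\Gamma(R_{j-1}+5\Gamma^2S)\le R_j$. Write $q=q_j$. If $P=I$, the volume bound follows from $x+\mathbb B(q)\subset\mathbb B(q^8)$.

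Now let $P$ be Gaussian. The standard bound $\mathbb E\|\sqrt rP\|\le\sqrt n+\sqrt r$ and concentration show that the event $\Omega=\{\|P\|\le3\sqrt d\}$ fails with probability at most $e^{-n/2}\le R^{-2}$.

Fix $B$ with $q^{-3}\le\|B\|\le q$. The point $x+PB$ has density at most $(\sqrt r/\|B\|)^n\le q^{4n}$. On $\Omega$, it lies in $\mathbb B(q^8)$. Admissibility of $h$ gives

$$\Pr\big(\Omega,\ x+PB\in\mathcal E_{j-1}(h)\big)\le q^{-4n}\le q^{-4r}.\tag{10}$$

Condition on $PB$. This fixes $A=\nabla^2h(x+PB)$. Let the columns of $U$ be an orthonormal basis of $B^\perp$. The matrix $PU$ still has independent $\mathcal N(0,1/r)$ entries.

Fix $l$, and split $A=A_>+A_\le$ according to whether its eigenvalues exceed $\nu_l$. The subspace $\{v\perp B:\ A_>Pv=0\}$ has codimension at most $1+\operatorname{rank}A_>$. Cauchy interlacing on this subspace gives

$$\dim_{\nu_l}(P^TAP)\le1+\operatorname{rank}A_>+Y,\qquad Y=\frac1{\nu_l}\operatorname{tr}\big((PU)^TA_\le PU\big).$$

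Let $a_i\in[0,1]$ be the eigenvalues of $A_\le/\nu_l$. Then $rY$ is a sum of independent $\chi^2_{r-1}$ variables with weights $a_i$. Therefore

$$\mathbb Ee^{rY/4}=\prod_i(1-a_i/2)^{-(r-1)/2}\le\exp\Big(\frac r2\sum_ia_i\Big).$$

It follows that $Y\le2\sum_ia_i+20\ln q$, except with probability $q^{-5r}$. In that case,

$$\dim_{\nu_l}(\nabla^2\psi(B))\le2\dim_{\nu_l}(A)+Q.$$

A union bound over $l\le m\le q$, together with (10), gives $\Pr(\Omega,\ B\in\mathcal E_j(\psi))\le2q^{-4r}$.

We integrate over $B$ and count all of $\mathbb B(q^{-3})$ as exceptional:

$$\mathbb E\big[\mathbf 1_\Omega\operatorname{vol}(\mathcal E_j(\psi)\cap\mathbb B(q))\big]\le(2q^{-3})^r+2(2q)^rq^{-4r}=3(2q^{-3})^r.$$

By Markov's inequality, the probability that $\Omega$ holds and this volume exceeds $q^{-r}$ is at most $3(2/q^2)^r\le1/q\le R^{-2}$. ∎

Assign the radius $\rho_t=2^{1-t}\Gamma S_j$ to round $t=0,\dots,\tau_j-1$ of $\mathrm{Lift}_j$. These radii lie in $[1/S_j,2\Gamma S_j]$. Call the draw in a regular round *good* if the conclusions of Lemmas 2 and 3 hold.

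**Lemma 4.** *Suppose that every draw made in a regular round is good. Then, for each $j$:*

*(a) If $h$ is $(j-1)$-admissible and $\|z\|\le S_j$, then $\mathrm{Lift}_j(h,z)$ is within $1/S_j$ of $\operatorname{prox}_{\nu_j}(h,z)$.*

*(b) If $\psi$ is $j$-admissible and $\|w\|\le R_j$, then $\mathrm{Solve}_j(\psi,w)$ is within $1/R_j$ of $\operatorname{prox}_{\nu_j}(\psi,w)$.*

*Proof.* We use downward induction on $j$. For (b), write $G=\psi+\frac{\nu_j}2\|\cdot-w\|^2$ and let $u^*$ minimize $G$. Then $\|u^*-w\|\le\|\nabla\psi(w)\|\le2\Gamma R_j$.

*Step 1: statement (b) at level $m$.* The function $G$ is $1$-strongly convex and $2\Gamma$-smooth. Start from the ball of radius $3\Gamma R$ about $w$. At the centroid $c$ of the current body, compute $g$ with $\|g-\nabla G(c)\|\le R^{-2}$.

If $\|g\|\le1/(2R)$, return $c$. This point is within $1/R$ of $u^*$.

Otherwise retain the halfspace $\{u:\langle g,c-u\rangle\ge0\}$. In this case $a=\|c-u^*\|\ge1/(8\Gamma R)$. Every $u$ with $\|u-u^*\|\le R^{-2}$ satisfies

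$$\langle g,c-u\rangle\ge a^2-aR^{-2}-(2\Gamma a+R^{-2})R^{-2}>0.$$

Thus a fixed ball of radius $R^{-2}$ survives every cut. By Grünbaum's theorem, the method returns within $\mathcal O(n_m\ln R)\le Wn_m$ steps.

*Step 2: (b) at level $j$ implies (a) at level $j$.* The first round has $y=0$ and is regular by (4). Suppose that round $t$ is regular. Its draw is good, so $\psi$ is $j$-admissible and $\|\Lambda/\nu_j\|\le4\Gamma^2S_j\le R_j$.

By (b), the computed $B$ is within $1/R_j$ of $B^+$. The updated dual variable therefore differs from $y^+$ by at most $\Gamma^2/R_j+R^{-2}\le\rho_t/4$. By Lemma 2, it is within $\rho_t/2$ of $y^*$. Hence all rounds are regular, and the final dual error is at most $1/S_j$. Since $\nu_j\ge1$, statement (a) follows.

*Step 3: (a) at level $j+1$ implies (b) at level $j$.* Put $\beta=\nu_{j+1}-\nu_j$ and $\alpha=\theta^2\beta\ge1/2$. The Moreau envelope

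$$M(c)=\min_u\Big\{G(u)+\frac\beta2\|u-c\|^2\Big\}$$

is $\beta$-smooth and $\alpha$-strongly convex, with minimizer $u^*$. For $g=\nabla M(c)$, we have

$$c-g/\beta=\operatorname{prox}_{\nu_{j+1}}\big(\psi,\theta^2w+(1-\theta^2)c\big).$$

Define $V(u,v)=M(u)-M(u^*)+\frac\alpha2\|v-u^*\|^2$.

First consider an exact step $u^+=c-g/\beta$. With $\bar v=(1-\theta)v+\theta c$, the next value of $v$ is $v^+=\bar v-g/(\theta\beta)$. Moreover,

$$M(u^+)\le M(c)-\frac{\|g\|^2}{2\beta},\qquad\theta(\bar v-u^*)=\theta(c-u^*)+(1-\theta)(c-u).$$

Expanding $\|v^+-u^*\|^2$ gives

$$\begin{aligned}V(u^+,v^+)&\le M(c)-M(u^*)-\theta\langle g,c-u^*\rangle-(1-\theta)\langle g,c-u\rangle+\frac\alpha2\|\bar v-u^*\|^2\\&\le(1-\theta)V(u,v).\end{aligned}$$

The last inequality uses strong convexity between $c$ and $u^*$, convexity between $c$ and $u$, and convexity of the squared norm.

The function $\sqrt{M-M(u^*)}$ is $\sqrt{\beta/2}$-Lipschitz. An error of size $\eta$ in $u^+$ causes an error of size $\eta/\theta$ in $v^+$, so it changes $\sqrt V$ by at most $\sqrt\beta\,\eta$. Initially $\sqrt V\le\Gamma^2R_j$. As long as each call to Lift has error at most $1/S_{j+1}$, the value after $t$ steps satisfies

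$$\sqrt{V_t}\le(1-\theta/2)^t\,\Gamma^2R_j+2\Gamma/S_{j+1}.\tag{11}$$

Both $u$ and $v$ lie within $2\sqrt{V_t}$ of $u^*$. The next center passed to Lift therefore has norm at most $\Gamma^3R_j\le S_{j+1}$. Statement (a) applies to that call, so (11) holds at every step by induction. At $t=\tau_j'$, it gives $\|u-u^*\|\le1/R_j$. ∎

We now complete the proof of Theorem 1. Suppose that $\|\bar x-x^\star\|\le\delta$ at the start of an outer iteration. The normalized function has $\nabla^2h=\nabla^2f/\mu-I$ and $\|\nabla h(0)\|\le\kappa$. Its exceptional set is empty by Assumption 2, so it is $0$-admissible. Also, $\operatorname{prox}_1(h,0)=(x^\star-\bar x)/\delta$.

The iteration makes at most $mW^{2m}\sqrt{\nu_m}\le\Gamma^{2m+2}$ draws. Given the past, a draw in a regular round fails to be good with probability at most $3R^{-2}\le1/R$. The probability of any such failure is therefore at most $\Gamma^{2m+2}/R\le\zeta/T$.

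If no failure occurs, Lemma 4(a) reduces the distance to at most $\delta/S_1\le\delta/2$. A union bound over the $T$ outer iterations proves the theorem. ∎

### C. Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* Put $h(u)=2f(D_0u)/\epsilon$. This function has a minimizer in $\mathbb B(1)$, and $\operatorname{tr}\big((\nabla^2h)^{1/2}\big)\le\sqrt2N$ everywhere.

Use the $m+1$ thresholds of Corollary 1, and multiply its values $k_j$ by $\sqrt2$. Set the parameters of Appendix A with $\kappa=2N^2$ and $T=1$. Then $h$ is $0$-admissible. Draw one level-1 projection and compute

$$\hat u=P\,\mathrm{Solve}_1\big(B\mapsto h(PB),\,0\big).$$

This is the first round of $\mathrm{Lift}_1(h,0)$ without its dual update. That update is the source of the term $d$ in (2), so the query count is as stated.

The point $x^*=\operatorname{prox}_1(h,0)$ satisfies $h(x^*)+\frac12\|x^*\|^2\le\min h+\frac12$. Hence $\|x^*\|\le1$ and $h(x^*)+\|x^*\|^2\le\min h+1$. Since $y=0$ and $y^*=-x^*$, the round is regular with radius $\rho=1$. Thus $s=1/4$ and $e=x^*$.

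By the union bound above, with probability at least $1-\zeta$, this draw and all draws in later regular rounds are good. Equation (7) gives

$$\langle y^*,x^+-x^*\rangle=\|e\|^2-\|P^Te\|^2+\langle P^Te,P^T\Delta\rangle\le\|x^*\|^2+\tfrac14\|P^T\Delta\|^2.$$

Combining this with the second claim of Lemma 2 yields

$$h(x^+)=h(x^*)+\langle y^*,x^+-x^*\rangle+D(x^+-x^*)\le\min h+1+\tfrac1{16}.$$

Lemma 4(b) gives $\|\hat u-x^+\|\le\Gamma/R_1$. Since $\|\nabla h(x^+)\|\le5/4$ and $h$ is $\Gamma$-smooth, we obtain $h(\hat u)\le\min h+2$. Therefore $D_0\hat u$ is an $\epsilon$-minimizer of $f$. ∎

*Proof of Proposition 1.* This is the standard dimension-counting argument. Let $f(x)=\frac12\|x\|^2-\langle a,x\rangle$ with $a\sim\mathcal N(0,I_d)$. Start from the origin and set $D_0=1.1\sqrt d$.

A query of either type reveals one linear measurement of $a$. Given the algorithm's randomness and at most $d/2$ answers, $a$ is still standard Gaussian on a subspace of dimension at least $d/2$.

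A standard Gaussian gives a ball of fixed radius the most mass when the ball is centered. Hence, with probability tending to one as $d\to\infty$, we have $\|a\|\le D_0$ and the output $\hat x$ satisfies $\|\hat x-a\|\ge0.6\sqrt d>D_0/2$. By averaging, for large $d$, some fixed $a\in\mathbb B(D_0)$ causes this error with probability greater than $1/2$.

For this instance, $\mathrm{ED}_{1/2}/\sqrt\mu=d$, which proves the claim for Corollary 1. The objective error is at least $0.18d$. Taking $\epsilon=d/6$ gives $\mathrm{ED}_{1/2}D_0/\sqrt\epsilon\le3d$, which proves the claim for Theorem 2. ∎
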